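# How far the recall variance of locality sensitive hashing can be reduced: A worst-case perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Locality Sensitive Hashing (LSH) index is sampled once, so its recall rate on a set of query–neighbor pairs is a random variable. Lu, Wang, Xiao and Song argued that its variance is small, and modified the hash family to make it smaller. We ask how small any family can make it.

We consider $\ell\to\infty$ independent tables tuned to a fixed expected recall, and data-independent Euclidean families whose collision probability is a nonincreasing function of distance. We take the worst case over sets of $N$ pairs lying at least $s$ search radii apart, with $s\ge1$ fixed and the dimension sufficiently large. Let the family have exponent $\rho$, bounded away from 1, at approximation factor $c$, and let one key be computed from $m$ adaptively chosen inner products. We show that (1) the variance is $\tilde\Omega(1/(m\ell^{2-\kappa}))$, where $\kappa=(1/\rho-1)/(c^2-1)\le 1$; (2) it is at least $\ell^{-10s^2}$ even if $m$ is unlimited; and (3) among families with the optimal exponent $1/c^2+o(1)$, for $c^2>3/2$ and $m\ge\ln^5\ell$, the smallest possible variance is
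$$\frac1N+\frac1{\ell m}+\frac1{\ell^{\,s^2-1/2}}$$
up to a factor $\ell^{o(1)}$.

**Keywords:** Locality sensitive hashing; Recall rate; Analysis of variance; Lower bounds; Adaptive linear queries

## 1. Introduction

Locality Sensitive Hashing [8] answers near neighbor queries by storing the data in $\ell$ hash tables. Each table has its own random key, which is classically a concatenation of $k$ basic hash functions. A pair that collides in one table with probability $p_1$ is found with probability $1-(1-p_1)^\ell$. Wang et al. [15] pointed out that this number averages over the choice of the index. A user keeps one index and observes its *recall rate*, the fraction of near pairs that it finds.

Lu et al. [10] explained why the two quantities usually agree by studying the variance of the recall rate. They bound a contribution from the choice of hash functions. They then estimate a further contribution of $O(1/N)$ through an approximation in which the $N$ pairs collide independently. To shrink the first contribution, they normalize the projection vectors of the family of Datar et al. [5]. On random data this removes the variance of a single hash function altogether.

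How much can such a redesign achieve on arbitrary data? Some restriction is needed, because $N$ copies of one pair have recall 0 or 1. We only require different pairs to be at least $s$ search radii apart. For fixed $s$ and high enough dimension, in the model of Section 2, we prove the following.

- **Keys that are cheap to evaluate have fluctuating recall (Theorem 1).** If a key uses $m$ inner products, the worst-case variance is $\tilde\Omega(1/(m\ell^{2-\kappa}))$. Here $\kappa\in(0,1]$ measures the quality of the family, and $\kappa=1$ corresponds to $\rho=1/c^2$. For nonadaptive inner products the bound is $\tilde\Omega(1/(\ell m))$. This covers both Euclidean families in [10], with $m=k$, already in polylogarithmic dimension.
- **Expensive keys do not remove the fluctuation (Theorem 2).** Every family whose collision probability halves between distances 1 and $c$ has worst-case variance at least $\ell^{-10s^2}$. If the family has the optimal exponent and $c^2>3/2$, the bound is $\ell^{1/2-s^2-o(1)}$.
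- **A matching family exists (Theorem 3).** It meets the first bound for every fixed $\kappa$ when $\ln^5\ell\le m\le\ell^{\kappa(s^2-3/2)}$. It also meets the bound $\ell^{1/2-s^2}$, which yields the formula in the abstract (Corollary 1).

In high enough dimension, then, a family with the optimal exponent reaches the binomial variance $1/N$ only if $\ell m\ge N\ell^{-o(1)}$. Hashing one query would take about as many inner products as scanning all $N$ data points.

The closest earlier works are [15,10], and we know of no earlier lower bound on the recall variance that holds for all families. The lower bounds in [12,2] concern the collision probability of a single pair. Andoni and Razenshteyn [3] bound three-point collisions from above for a specific family. Schemes without false negatives [13] or with per-query guarantees [9] are not built from independent tables and lie outside our model.

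Several of our tools are borrowed. The use of log-convexity comes from O'Donnell, Wu and Zhou [12]. Lemma 3 carries the restriction argument of Schramm and Steif [14] over to linear queries; see [7] for another extension, and [6] for a use of the gradient matrix that appears there. The passage from a trace to a Frobenius norm is the one behind the Welch bound [16]. Lemma 4 rests on the inequalities of Chen, Dafnis and Paouris [4]. The core of our family is projection followed by ball carving, due to Andoni and Indyk [1]. We add the covariance analysis and a selection step.

Section 2 fixes the model. Sections 3 and 4 prove the two lower bounds, Section 5 presents the matching family, and Section 6 concludes.

## 2. Preliminaries

We scale the search radius to 1 and write $\mathbb D$ for variance. The approximation factor $c>1$ and the target recall $\alpha\in(0,1)$ are fixed.

**Definition 1.** A *family* is a random, jointly measurable map $g$ from $\mathbb R^d$ to a countable set such that $\Pr[g(x)=g(y)]=p(|x-y|)$ for a nonincreasing function $p$. The map $g$ is the entire key of one table, and its fibers are the *buckets*. Put $p_1=p(1)$.

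- The family has *quality* $\kappa\in(0,1]$ if $p(c)\le p_1^{1+\kappa(c^2-1)}$.
- It has *cost* $m\ge1$ if $g(x)$ can be computed from exact inner products $\langle a_1,x\rangle,\langle a_2,x\rangle,\dots$, at most $m$ in expectation for each $x$. The next vector, the decision to stop and the output may be arbitrary measurable functions of the random seed and the earlier answers.
- It is *nonadaptive* if it uses $m$ vectors that depend on the seed alone.

With $\rho=\ln p_1/\ln p(c)$, quality $\kappa$ means $\kappa\le(1/\rho-1)/(c^2-1)$. A sequence of families is *optimal* if its quality is $1-o(1)$, that is, if $\rho\le1/c^2+o(1)$ (see [1,12]).

The index consists of $\ell=\lceil-\ln(1-\alpha)/p_1\rceil$ independent keys. Put $L=\ln(1/p_1)$. All asymptotics are for $L\to\infty$, and a tilde hides powers of $L$. Hidden constants may depend on $\alpha$ and $c$, and in Sections 4 and 5 also on the parameters fixed there.

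**Definition 2.** A *workload* is a list of pairs $\langle q_i,o_i\rangle$, $1\le i\le N$, with $|q_i-o_i|\le1$. It is *$s$-separated* if any two points from different pairs are at distance at least $s$. Its recall rate $R$ is the fraction of pairs that collide in some table. We write $V(N,s)$ for the supremum of $\mathbb D[R]$ over $s$-separated workloads.

The workload is chosen before the index is sampled. Let $X_i$ indicate that pair $i$ collides in one given table, and let $Y_i$ indicate that the index finds it. With $n_{ij}=(1-\mathbb EX_i)(1-\mathbb EX_j)$, independence of the tables gives
$$\operatorname{Cov}(Y_i,Y_j)=\big(n_{ij}+\operatorname{Cov}(X_i,X_j)\big)^\ell-n_{ij}^{\ell}.\tag{1}$$

**Gaussian vectors.** Given $0<\epsilon\le1/L$, let $Z$ be a centered Gaussian vector with covariance $I/((1+\epsilon)d)$. A vector has *scale* $t$ if it is distributed as $\sqrt t\,Z$. Centered jointly Gaussian vectors have *scale matrix* $\Sigma$ if their covariance is $\Sigma\otimes\operatorname{Cov}(Z)$. Put
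$$u=\frac{1-\epsilon}{1+\epsilon},\qquad \eta=2e^{-d\epsilon^2/8},\qquad \bar p(t)=\mathbb E\,p(\sqrt t\,|Z|).$$
By the standard $\chi^2$ tail bound, a vector of scale $t$ has squared length in $[ut,t]$ except with probability at most $\eta$. We use two known facts.

**Fact 1** ([11, Ch. 11]). Let $x,y$ have the same scale and correlation $\gamma\in(0,1]$. Let $F$ be a bounded function with values in a Hilbert space, and let $F_k$ be its Hermite component of degree $k$. Then $\mathbb E\langle F(x),F(y)\rangle=\sum_k\gamma^k\|F_k\|^2$. In particular, this quantity is log-convex in $\ln\gamma$, and so is its average over a random $F$.

**Fact 2** ([4, Theorem 1], applied to indicators). Let $y_1,\dots,y_n$ have a scale matrix with constant diagonal $\nu$ and eigenvalues in $[\lambda_-,\lambda_+]$, where $\lambda_->0$. If $\Pr[y_1\in B]=\mu$, then
$$\mu^{n\nu/\lambda_-}\le\Pr[y_1,\dots,y_n\in B]\le\mu^{n\nu/\lambda_+}.$$

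The next two lemmas turn Gaussian calculations into actual workloads. Both assume $\eta\le\epsilon p_1$, and both are proved in Appendix A.

**Lemma 1.** *The function $\bar p$ is nonincreasing and log-convex, with $\bar p(0)=1$. Moreover $\bar p(1)\ge(1-\eta)p_1$ and $\bar p(c^2/u)\le p(c)+\eta$. Both $\bar p(u)$ and $p(\sqrt u)$ are at most $(1+O(\epsilon L))p_1$.*

**Lemma 2.** *Let $N$ random pairs, independent of $g$, be i.i.d. conditionally on a variable $\xi$. Suppose that each $q_i-o_i$ has scale 1, and that each difference between points of different pairs has scale at least $s^2/u$. Put*
$$K=\Pr[g(q_1)=g(o_1)\mid g,\xi],\qquad S=\mathbb E_\xi\,\mathbb D_g[K].$$
*If $S>2N^2\eta$, then*
$$\sqrt{V(N,s)/\ell}\ \ge\ \Omega\big(\sqrt{S-2N^2\eta}\big)-O(\epsilon L).$$
*The last term is absent if all the vectors $q_i-o_i$ are equal.*

## 3. The analysis of $V(N,s)$ for keys of bounded cost

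In this section the hard workload consists of random data points, and its queries are obtained by one common shift. We first show that a cheap key is sensitive to a low-dimensional subspace. The recall then depends on how the shift meets that subspace.

### 3.1. Sensitive subspaces

Fix a key $g$, and let $x$ be a standard Gaussian vector. Let $F(x)$ be the unit coordinate vector indexed by $g(x)$, so that $\langle F(x),F(y)\rangle$ indicates a collision. For a vector-valued polynomial $\phi$, define the positive semidefinite matrix
$$\Gamma(\phi)_{ij}=\mathbb E\langle\partial_i\phi(x),\partial_j\phi(x)\rangle.$$
We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

**Lemma 3.** *Suppose that evaluating $g(x)$ takes $m_g$ inner products on average over $x$. For every $\delta>0$ there is a subspace $H$ of dimension at most $m_g/\delta$ such that, for all $k\ge1$,*
$$\operatorname{tr}\big(\Pi_H\Gamma(F_k)\big)\ge\|F_k\|^2-k\delta.$$

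**Proof.** Let $\phi$ have pure Hermite degree $k$, and let $U$ be a subspace. Expand $\phi$ in orthonormal coordinates adapted to $U\oplus U^\perp$, and let $\phi^U$ be the sum of the terms that involve no coordinate of $U$. A term of total degree $j$ in the coordinates of $U$ contributes $j$ times its squared norm to $\operatorname{tr}(\Pi_U\Gamma(\phi))$. Hence
$$\|\phi\|^2-\|\phi^U\|^2\le\operatorname{tr}(\Pi_U\Gamma(\phi)),\qquad \operatorname{tr}\Gamma(\phi)=k\|\phi\|^2.\tag{2}$$

Now let $U$ be the random span of the vectors queried on input $x$, and put $\Delta=\mathbb E\,\Pi_U$. Then $\operatorname{tr}\Delta\le m_g$. Let $H$ be spanned by the eigenvectors of $\Delta$ with eigenvalue above $\delta$, so that $\dim H\le m_g/\delta$. Take $\phi=F_k^H$. By (2), it suffices to prove $\|\phi\|^2\le k\delta$.

Let $\mathcal T$ be the transcript of the evaluation. Given $\mathcal T$, the vector $\Pi_Ux$ is fixed and $\Pi_{U^\perp}x$ is standard Gaussian on $U^\perp$. This follows by induction over the queries, after orthogonalizing each against the earlier ones. As a polynomial on $U^\perp$, the restriction of $\phi$ has degree-$k$ component $\phi^U$. Its conditional variance is therefore at least $\|\phi^U\|^2$. Writing $\hat\phi=\mathbb E[\phi\mid\mathcal T]$, we obtain
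$$\|\hat\phi\|^2\le\mathbb E\big[\|\phi\|^2-\|\phi^U\|^2\big]\le\operatorname{tr}(\Delta\Gamma(\phi))\le k\delta\|\phi\|^2.$$
The last step holds because $\Gamma(\phi)$ is supported on $H^\perp$, where $\Delta\preceq\delta I$.

Finally, $\phi$ is an orthogonal projection of $F$, and $F(x)$ is a unit vector determined by $\mathcal T$. Thus
$$\|\phi\|^2=\mathbb E\langle F,\phi\rangle=\mathbb E\langle F,\hat\phi\rangle\le\|\hat\phi\|\le\sqrt{k\delta}\,\|\phi\|.\qquad\square$$

### 3.2. Relation between $V(N,s)$ and the cost

**Theorem 1.** *There is a constant $C=C(c,\alpha)$ with the following property. Let $s\ge1$ and $\tau=s^2+L$. Suppose that a family has cost $m$ and quality $\kappa\ge C/L$, and that*
$$d\ge CL^2\big(\tau^4L\,m\,\ell^{1-\kappa}+\ln N\big).\tag{3}$$
*Then*
$$V(N,s)\ge\frac1{C\tau^4L}\cdot\frac1{m\,\ell^{2-\kappa}}.\tag{4}$$
*For a nonadaptive family, $\kappa$ may be replaced by 1 in (3) and (4).*

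**Proof.** Take $\epsilon=1/L$ and $p_2=p_1^{1+\kappa(c^2-1)}$. For large $C$ we have $p_2\le p_1/8$ and $\eta\le\epsilon p_2$.

Let $a,b$ have scale $1/2$ and let $y_1,\dots,y_N$ have scale $\tau-1/2$, all independent. Put
$$q_i=y_i+a,\qquad o_i=y_i+b,\qquad\xi=(a,b).$$
Differences between pairs have scale at least $2\tau-1\ge s^2/u$. So Lemma 2 applies without its last term, and it remains to bound $S$.

*Step 1: reduction to a matrix.* Standardize $y_1,a,b$ and the argument of $F$. The first pair becomes $\sqrt\gamma\,y+\sqrt{1-\gamma}\,a$ and $\sqrt\gamma\,y+\sqrt{1-\gamma}\,b$, where $\gamma=1-1/(2\tau)$. For fixed $g$, let $M=\mathbb E_{a,b}[K\,ab^{\mathsf T}]$. Gaussian integration by parts gives
$$\mathbb E_a\big[a_iF_k(\sqrt\gamma\,y+\sqrt{1-\gamma}\,a)\big]=\sqrt{1-\gamma}\;\gamma^{(k-1)/2}\,\partial_iF_k(y).$$
Different degrees are orthogonal, so
$$M=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}\Gamma(F_k).\tag{5}$$
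The function $\mathbb E_gK$ depends only on $|a-b|$, so $\mathbb EM$ is a multiple of the identity. The products $a_ib_j$ are orthonormal, and Bessel's inequality yields
$$S\ge\mathbb E\|M-\mathbb EM\|_{\rm F}^2=\mathbb E\|M\|_{\rm F}^2-(\mathbb E\operatorname{tr}M)^2/d.\tag{6}$$

Put $w_k=\mathbb E_g\|F_k\|^2$ and $\Phi(z)=\sum_kw_kz^k$. By Fact 1, $\Phi(z)=\bar p(2\tau(1-z))$. Convexity of $\Phi$ between $\gamma$ and $1-u/(2\tau)$, together with Lemma 1, gives
$$\mathbb E\operatorname{tr}M=(1-\gamma)\Phi'(\gamma)\le\frac{\bar p(u)}{1-u}=O(Lp_1).\tag{7}$$

*Step 2: collisions come from high degrees.* Write $1-c^2/(2u\tau)=\gamma^\chi$. Then $\chi=c^2+O(1/L)$. By Lemma 1, $\Phi(\gamma)\ge3p_1/4$ and $\Phi(\gamma^\chi)\le2p_2$. Define the real number $k_0\ge0$ by $\gamma^{k_0(\chi-1)}=8p_2/p_1$. Then
$$\gamma^{k_0}=\Theta(\ell^{-\kappa}),\qquad k_0=O(\tau L).$$
The degrees $k\le k_0$ contribute at most $\gamma^{-k_0(\chi-1)}\Phi(\gamma^\chi)\le p_1/4$ to $\Phi(\gamma)$. Hence
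$$\sum_{k>k_0}w_k\gamma^k\ge p_1/2.\tag{8}$$

*Step 3: the sensitive subspace.* We have $\sum_{k>k_0}k\gamma^k=O(\tau^2L\,\ell^{-\kappa})$. Choose $\delta=\Theta(\ell^{\kappa-1}/(\tau^2L))$ so that $\delta$ times this sum is at most $p_1/4$. For each $g$, take $H$ from Lemma 3. By (5) and (8),
$$\mathbb E\operatorname{tr}(\Pi_HM)\ge(1-\gamma)\sum_{k>k_0}\gamma^k(w_k-k\delta)\ge\frac{p_1}{8\tau}.$$
Also $\operatorname{tr}(\Pi_HM)\le\sqrt{\dim H}\,\|M\|_{\rm F}$ and $\mathbb E\dim H\le m/\delta$. By Cauchy–Schwarz,
$$\mathbb E\|M\|_{\rm F}^2\ge S_0:=\frac{p_1^2\delta}{64\tau^2m}=\Omega\Big(\frac{p_1^2}{\tau^4L\,m\,\ell^{1-\kappa}}\Big).\tag{9}$$

Condition (3) gives $S_0=\Omega(Cp_1^2L^2/d)$. For large $C$, it also gives
$$2N^2\eta\le4e^{-d/(16L^2)}\le p_1^2L^2/d.$$
By (6) and (7), it follows that $S-2N^2\eta\ge S_0/2$ for large $C$. Lemma 2 now yields $V(N,s)=\Omega(\ell S_0)$, which is (4).

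For a nonadaptive family, let $H$ be the span of its $m$ vectors. Then $\operatorname{tr}(\Pi_HM)=\operatorname{tr}M$, whose mean is at least $p_1/(4\tau)$ by (5) and (8). So $\mathbb E\|M\|_{\rm F}^2\ge p_1^2/(16\tau^2m)$, and the proof ends in the same way. $\square$

## 4. The relation between $V(N,s)$ and the separation for arbitrary keys

We now drop the bound on the cost. The covariance of two pairs will be bounded through the probability that all four points share a bucket. For an optimal family, that probability is determined by two-point collisions, up to a factor $\ell^{o(1)}$ and an arbitrarily small loss in the exponent.

### 4.1. Collision probability of four points

**Lemma 4.** *Let $x_1,\dots,x_4$ have a scale matrix $\Sigma$ with constant diagonal $\sigma$. Suppose that $(1,1,1,1)$ is an eigenvector, and that the other three eigenvalues are positive with sum $D$. Let $Q$ be the probability, over the points and $g$, that the four points share a bucket.*

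*(a) If $\sigma\ge D/2$, then $Q\le\bar p(D)$.*

*(b) If $D'>0$ and $1/(4\sigma)+1/D'<1/D$, then*
$$Q\ge\bar p(D')\Big(\frac{\bar p(D'/2)^2}{\bar p(D')}\Big)^{C},$$
*where $C$ depends only on $\Sigma$ and $D'$.*

**Proof.** For $D/4<\nu\le\sigma$ we can write $x_i=x_0+y_i$, where $x_0$ has scale $\sigma-\nu$ and is independent of the $y_i$. The scale matrix of the $y_i$ has diagonal $\nu$. Its eigenvalues are $4\nu-D$ and the three given ones. For a bucket $B$, put $\mu_B=\Pr[x_1\in B\mid g,x_0]$.

(a) Take $\nu=D/2$. The largest eigenvalue is then $D=2\nu$, so Fact 2 gives $Q\le\mathbb E\sum_B\mu_B^2$. The right side is the collision probability of two conditionally independent copies of $x_1$. Their difference has scale $D$.

(b) Let $x$ have scale $\sigma$. Obtain $z^+$ and $z^-$ by adding to $x$ two independent vectors of scale $D'/2$. Given $z^\pm$, the vector $x$ is Gaussian around $x_0=\mathbb E[x\mid z^\pm]$, with scale
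$$\nu=(1/\sigma+4/D')^{-1}>D/4.$$
This $x_0$ has scale $\sigma-\nu$, so we may use it in the decomposition, with the $y_i$ independent of $z^\pm$.

Let $E$ be the event $g(z^+)=g(z^-)$, and let $B$ be the bucket of $z^+$. Then $\Pr[E]=\bar p(D')$. Since $z^\pm$ are i.i.d. given $x$ and $g$, Cauchy–Schwarz gives
$$\mathbb E[\mathbf 1_E\,\mu_B]=\Pr[g(z^+)=g(x)=g(z^-)]\ge\bar p(D'/2)^2.$$
Apply Fact 2 with $C=4\nu/\lambda_-\ge1$, and then Jensen's inequality:
$$Q\ge\mathbb E[\mathbf 1_E\,\mu_B^C]\ge\Pr[E]\cdot\mathbb E[\mu_B\mid E]^C.\qquad\square$$

### 4.2. A lower bound that does not depend on the cost

**Theorem 2.** *Fix $s\ge1$, and consider a sequence of families with $\ell\to\infty$ and $d\ge\ell^{13s^2}\ln(2N)$.*

*(a) If $p(c)\le p_1/2$, then $V(N,s)\ge\ell^{-10s^2}$ for large $\ell$.*

*(b) If the sequence is optimal and $c^2>3/2$, then $V(N,s)\ge\ell^{1/2-s^2-o(1)}$.*

**Proof.** Take $\epsilon=\ell^{-6s^2}$. Then $N^2\eta$ decays faster than every power of $1/\ell$.

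Let $\theta\in(0,1)$, $t\ge0$ and $\tau>t/2$ be constants. Take independent vectors $z$ of scale $\tau-t/2$, $z_i$ of scale $t/2$, $a,b$ of scale $\theta/2$, and $e_i,e_i'$ of scale $(1-\theta)/2$. Put
$$y_i=z+z_i,\qquad q_i=y_i+a+e_i,\qquad o_i=y_i+b+e_i',\qquad \xi=(z,a,b).$$
Then $q_i-o_i$ has scale 1. For $i\ne j$, the vectors $q_i-q_j$ and $o_i-o_j$ have scale $t+1-\theta$, and $q_i-o_j$ has scale $t+1$.

For a bucket $B$, let $\phi_{B,y}(a)=\Pr_{e_1}[y+a+e_1\in B]$. Let $\mu_{B,y}$ be its mean over $a$, and put $\psi_{B,y}=\phi_{B,y}-\mu_{B,y}$. With inner products taken over $a$, define
$$v_B=\langle\psi_{B,y_1},\psi_{B,y_2}\rangle,\qquad\Xi(t)=\mathbb E\sum_Bv_B^2.$$

Fix $g$ and $z$. Then $K=\sum_B\mathbb E_{y_1}[\phi_{B,y_1}(a)\phi_{B,y_1}(b)]$. Project $K-p_1$ onto the functions that have mean zero in each of $a$ and $b$. This removes the constant and replaces $\phi$ by $\psi$. Therefore
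$$\mathbb E(K-p_1)^2\ge\mathbb E\sum_{B,B'}\langle\psi_{B,y_1},\psi_{B',y_2}\rangle^2\ge\Xi(t).$$
By Lemma 1, $\mathbb E_gK$ is within $O(\epsilon L)$ of $p_1$ in $L^2$. So $\sqrt S\ge\sqrt{\Xi(t)}-O(\epsilon L)$, and Lemma 2 gives
$$V(N,s)=\Omega(\ell\,\Xi(t))\quad\text{whenever } t+1-\theta>s^2\text{ and }\Xi(t)\ge\ell^{-11s^2}.\tag{10}$$

Next apply Fact 1 to the map $y\mapsto(\psi_{B,y}\otimes\psi_{B,y})_B$, whose values have norm at most 1. For fixed $\theta$ and $\tau$, it shows that
$$\Xi(t)\text{ is log-convex in }x(t)=-\ln\big(1-t/(2\tau)\big),\qquad\Xi(0)\le1.\tag{11}$$
Note that $2\tau x(t)\to t$ as $\tau\to\infty$. In both cases we estimate $\Xi$ at small $t$ and extrapolate by (11).

*Case (a).* Take $\theta=1/2$, and first let $t=1/2$. Then
$$\mathbb E\sum_Bv_B=\Pr[g(q_1)=g(q_2)]-\Pr[g(q_1)=g(o_2)]=\bar p(1)-\bar p(3/2).$$
This is $\Omega(p_1)$, because $\bar p$ is convex and nonincreasing and drops by $\Omega(p_1)$ between 1 and $c^2/u$.

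Fact 2 for two vectors of correlation $1/2$ gives $\|\psi_{B,y}\|^2\le\|\phi_{B,y}\|^2\le\mu_{B,y}^{4/3}$. Hence
$$\sum_B|v_B|^{3/4}\le\sum_B\sqrt{\mu_{B,y_1}\mu_{B,y_2}}\le1.$$
By Hölder's inequality,
$$\mathbb E\sum_B|v_B|\le\Big(\mathbb E\sum_B|v_B|^{3/4}\Big)^{4/5}\,\Xi(1/2)^{1/5},$$
so $\Xi(1/2)=\Omega(\ell^{-5})$. For a large constant $\tau$ and large $\ell$, (11) gives
$$\Xi(s^2)\ge\Xi(1/2)^{x(s^2)/x(1/2)}\ge\ell^{-10s^2-1/2}.$$
Now apply (10) with $t=s^2$.

*Case (b).* The function $f=-\log_\ell\bar p$ is concave, with $f(0)=0$, $f(1)=1+o(1)$ and $f(c^2/u)\ge c^2-o(1)$. Since $f(t)/t$ is nonincreasing, $f(t)=t+o(1)$ on $[1,c^2]$. For $t<1$, concavity places $f(t)$ above $tf(1)$ and below the extended chord through 1 and $c^2$. Thus
$$\bar p(t)=\ell^{-t+o(1)}\qquad(0<t\le c^2).\tag{12}$$

Fix $\theta<\frac12\min\{1,c^2-3/2\}$. The scale matrix of $(q_1,o_1,q_2,o_2)$ has diagonal $\tau+1/2$. Besides $(1,1,1,1)$, its eigenvectors are $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. Their eigenvalues are
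$$t+\frac{1-\theta}2,\qquad\frac{1+\theta}2,\qquad\frac{1-\theta}2,$$
with sum $D(t)=t+3/2-\theta/2$. The four points share a bucket with probability
$$Q=\mathbb E\sum_B\langle\phi_{B,y_1},\phi_{B,y_2}\rangle^2.$$
If the second pair uses an independent copy of $(a,b)$, the eigenvalues are those for $\theta=0$, with sum $t+3/2$. The probability then becomes
$$Q_0=\mathbb E\sum_B(\mu_{B,y_1}\mu_{B,y_2})^2.$$
Since $v_B=\langle\phi_{B,y_1},\phi_{B,y_2}\rangle-\mu_{B,y_1}\mu_{B,y_2}$, the triangle inequality gives $|\sqrt{\Xi(t)}-\sqrt Q|\le\sqrt{Q_0}$.

Let $0<\delta<\theta/2$ and $t\in\{\theta,2\theta\}$, so that $t+3/2<c^2$. For large $\tau$, Lemma 4 with $D'=D(t)+\delta$ and (12) yield
$$\ell^{-D(t)-\delta-o(1)}\le Q\le\ell^{-D(t)+o(1)},\qquad Q_0\le\ell^{-D(t)-\theta/2+o(1)}.$$
Hence $\Xi(t)=(1+o(1))Q$ at these two values of $t$. Extrapolating by (11) to $t^*=s^2-1+2\theta$ gives
$$-\log_\ell\Xi(t^*)\le D(2\theta)+\delta+\frac{x(t^*)-x(2\theta)}{x(2\theta)-x(\theta)}(\theta+\delta)+o(1).$$
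Choose $\delta$ small and then $\tau$ large. Apart from the $o(1)$, the right side comes arbitrarily close to $D(t^*)=s^2+1/2+3\theta/2$. So $\Xi(t^*)\ge\ell^{-s^2-1/2-2\theta}$ for large $\ell$. By (10), $V(N,s)=\Omega(\ell^{1/2-s^2-2\theta})$, and $\theta$ can be arbitrarily small. $\square$

## 5. An LSH family that meets the bounds

Fix $\kappa\in(0,1]$ and $s\ge1$. For a large parameter $\Lambda$ and an integer $m\ge\Lambda^4$, put
$$\beta=\kappa\Lambda,\qquad T=\lceil e^{(1-\kappa)\Lambda}\rceil,\qquad r_0^2=\frac m{8\beta}.$$

### 5.1. Collision probability under ball carving

Let centers arrive in $\mathbb R^m$ according to a homogeneous Poisson process in space and time. Let $\varphi(x)$ be the earliest center within distance $r_0$ of $x$. Write $\pi(t)$ for the collision probability of $\varphi$ at distance $t$.

**Lemma 5.** *(a) The function $\pi$ is nonincreasing, and $\pi(t)\le e^{-\beta t^2}$. For bounded $t$, we have $\pi(t)=\Omega(\beta^{-1/2}e^{-\beta t^2})$ and $|(\ln\pi)'(t)|=O(\beta)$.*

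*(b) Let two pairs have lengths $t_1,t_2$, and let their four cross distances be at least $s'$. The covariance of their collision indicators is at most*
$$e^{-\beta(s'^2+(t_1^2+t_2^2)/4)}+4\pi(t_1)\pi(t_2)e^{-\beta s'^2}.$$

**Proof.** Normalize volume so that a ball of radius $r_0$ has volume 1. Suppose that some points have mean squared distance $\sigma^2$ from their centroid. The intersection of their balls is empty or lies within distance $\sqrt{r_0^2-\sigma^2}$ of that centroid. Its volume is therefore at most
$$e^{-m\sigma^2/(2r_0^2)}=e^{-4\beta\sigma^2}.\tag{13}$$

(a) Let $J(t)$ be the volume shared by two balls whose centers are at distance $t$. Then $\pi=J/(2-J)$, and $J(t)\le e^{-\beta t^2}$ by (13).

Also $J(t)=2\Pr[W\ge t\sqrt{2\beta}]$, where $W$ is $\sqrt m$ times one coordinate of a uniform point in the unit ball. The density of $W$ is $\Theta(1)(1-y^2/m)^{(m-1)/2}$, which is $\Theta(e^{-y^2/2})$ for $y=O(\sqrt\beta)$. Hence $-J'(t)=\Theta(\sqrt\beta\,e^{-\beta t^2})$ for bounded $t$. Integrating over $[t,t+1/\beta]$ gives the lower bound on $\pi$. The bound on $(\ln\pi)'=2J'/(J(2-J))$ follows.

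(b) Let $I_i$ and $U_i$ be the intersection and the union of the balls of pair $i$, and put $\pi_i=|I_i|/|U_i|=\pi(t_i)$. Condition on the earliest center in $U_1\cup U_2$. Both pairs collide with probability
$$\frac{|I_1\cap I_2|+\pi_2|I_1\setminus U_2|+\pi_1|I_2\setminus U_1|}{|U_1\cup U_2|}\le\frac{|I_1\cap I_2|+\pi_1\pi_2(|U_1|+|U_2|)}{|U_1\cup U_2|}.$$
This is at most $\pi_1\pi_2+|I_1\cap I_2|+\pi_1\pi_2|U_1\cap U_2|$. For four points, $16\sigma^2$ is the sum of the six squared distances, so (13) bounds $|I_1\cap I_2|$ as claimed. Finally, $|U_1\cap U_2|\le4J(s')$. $\square$

### 5.2. The family and its variance

Let $h(x)=\varphi(Gx)$, where $G$ is an $m\times d$ matrix with independent $N(0,1/m)$ entries. Let $h_1,\dots,h_T$ be independent copies of $h$.

Each point selects one copy by a very fine hash of the type in [5]. Its *slot* is $\lfloor(\langle a,x\rangle+b)/w\rfloor$, where $w=e^{-\Lambda^2}$, $a$ is standard Gaussian and $b$ is uniform in $[0,w)$. Every slot receives an independent uniform label in $\{1,\dots,T\}$. With $j(x)$ the label of the slot of $x$, the key is
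$$g(x)=\big(j(x),\,h_{j(x)}(x)\big).$$
For $\kappa=1$ we have $T=1$, and no selection takes place.

**Theorem 3.** *In every dimension $d$, this family has cost $m+1$ and $\ell=\tilde\Theta(e^\Lambda)$. For fixed $t\ge1$ it satisfies $p(t)=\tilde\Theta(\ell^{-1-\kappa(t^2-1)})$, so it has quality $\kappa-O(\ln L/L)$. For every $N$,*
$$V(N,s)\le\frac1{4N}+\tilde O\Big(\frac1{\ell^{2-\kappa}}\Big(\frac1m+\frac1{\ell^{\kappa(s^2-3/2)}}\Big)\Big).$$

**Proof.** Call a quantity *negligible* if it is $e^{-\Omega(\Lambda^2)}$. Except with negligible probability, $G$ changes the squared length of a given vector $v$ by a factor within $1\pm\Lambda/\sqrt m$. Note that $\beta\Lambda/\sqrt m\le1$. For bounded $|v|$, Lemma 5(a) then gives
$$\pi(|Gv|)=\pi(|v|)\exp\big(O(\Lambda^2/\sqrt m)\big).\tag{14}$$
The collision probability $\pi_*(t)$ of $h$ is nonincreasing, and by (14) it is $\Theta(\pi(t))$ for bounded $t$.

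Two points at distance $t$ share a slot with a probability $\zeta(t)\le w/t$ that is nonincreasing in $t$. Thus
$$p(t)=\big(\zeta(t)+(1-\zeta(t))/T\big)\,\pi_*(t)$$
is nonincreasing, and the claims about $\ell$ and $p$ follow.

The diagonal terms contribute at most $1/(4N)$ to $\mathbb D[R]$. It remains to bound $\operatorname{Cov}(Y_1,Y_2)$ for two different pairs, of lengths $t_1,t_2\le1$.

*Case 1: $p(t_i)\ge\Lambda^2/\ell$ for some $i$.* That pair is missed with probability at most $e^{-\Lambda^2}$, so the covariance is negligible.

*Case 2: $p(t_i)<\Lambda^2/\ell$ for both $i$.* By Lemma 5(a), both $\pi(t_i)$ and $e^{-\beta t_i^2}$ are $\tilde O(e^{-\beta})$. In particular, $t_i\ge1/2$ for large $\Lambda$.

Let $C_h$ be the covariance of the two collision indicators under $h$, and split it by conditioning on $G$. By Lemma 5(b), the mean conditional covariance is at most $\tilde O(e^{-\beta(s^2+1/2)})$, since the projection lowers the exponents by at most $O(1)$. By (14), the covariance of the conditional means is at most $\tilde O(e^{-2\beta}/m)$ plus a negligible term. Hence
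$$C_h\le\tilde O\big(e^{-2\beta}(1/m+e^{-\beta(s^2-3/2)})\big).$$

Except with negligible probability, the four points occupy distinct slots, and their labels are then independent and uniform. Pairs that use different copies of $h$ collide independently, and all four labels agree with probability $T^{-3}$. So $\operatorname{Cov}(X_1,X_2)=T^{-3}C_h$ up to a negligible term. By (1),
$$\operatorname{Cov}(Y_1,Y_2)\le\ell\max\{0,\operatorname{Cov}(X_1,X_2)\}.$$
The bound follows because $\ell\,T^{-3}e^{-2\beta}=\tilde\Theta(\ell^{\kappa-2})$. $\square$

When $m\le\ell^{\kappa(s^2-3/2)}$ and $N\ge m\ell^{2-\kappa}$, Theorem 3 matches (4) up to powers of $L$. In particular, the factor $\ell^{1-\kappa}$ that Theorem 1 concedes to adaptive keys cannot be removed. For optimal families, all three parameters can be accounted for at once.

**Corollary 1.** *Fix $c^2>3/2$ and $s\ge1$. Let $\ell\to\infty$, $m\ge\ln^5\ell$ and $d\ge m\,\ell^{13s^2}\ln(2N)$, and put*
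$$V^*=\frac1N+\frac1{\ell m}+\frac1{\ell^{\,s^2-1/2}}.$$
*Every optimal sequence of families of cost $m$ has $V(N,s)\ge\ell^{-o(1)}V^*$, and some such sequence has $V(N,s)=\tilde O(V^*)$.*

**Proof.** The upper bound is Theorem 3 with $\kappa=1$, where the selecting inner product is not needed. Every large $\ell$ occurs, because $p_1$ is continuous in $\Lambda$. Theorems 1 and 2(b) supply the last two terms of the lower bound.

For the first term, take the pairs $\langle y_i,y_i+v\rangle$, where $v$ is a fixed unit vector and the $y_i$ are i.i.d. Gaussian. Each $Y_i$ has variance $\alpha(1-\alpha)+o(1)$. For $i\ne j$, the average of $\operatorname{Cov}(Y_i,Y_j)$ over the points is the variance of $\mathbb E_{y_i}Y_i$ over the index, so it is nonnegative. Thus $\mathbb D[R]$ is $\Omega(1/N)$ on average. As the variance of the $y_i$ grows, the workload is $s$-separated with probability tending to 1. $\square$

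## 6. Conclusion

On worst-case separated data in high dimension, neither more data nor a better hash family drives the recall variance of $\ell$ independent tables to zero. For families with the optimal exponent, under the conditions of Corollary 1, the smallest possible variance is determined up to $\ell^{o(1)}$ by the number of pairs, the total hashing cost and the separation.

These bounds do not contradict the small variances reported on real datasets in [15,10], since they are asymptotic and concern the worst case. Our cost counts inner products only. This strengthens the lower bounds, but Theorem 3 makes no claim about the time needed to find a ball center. For families that are not optimal, we have not determined the exact exponent of the separation term.

## Appendix A

**Proof of Lemma 1.** Monotonicity is inherited from $p$. Apply Fact 1 to the coordinate vector indexed by $g(x)$, at scale $\tau$. It shows that $t\mapsto\bar p(2\tau(1-e^{-t/(2\tau)}))$ is log-convex. Since $\bar p$ is continuous on $(0,\infty)$, letting $\tau\to\infty$ shows that $\bar p$ is log-convex.

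The $\chi^2$ bound and the monotonicity of $p$ give
$$(1-\eta)\,p(\sqrt t)\le\bar p(t)\le p(\sqrt{ut})+\eta.$$
This proves the claims about $\bar p(1)$ and $\bar p(c^2/u)$. Log-convexity and $\bar p(0)=1$ then give
$$(1-\eta)p(\sqrt u)\le\bar p(u)\le\bar p(1/u)^{u^2}\le(p_1+\eta)^{1-4\epsilon}\le(1+\epsilon)e^{4\epsilon L}p_1.\qquad\square$$

**Proof of Lemma 2.** Let $\bar X=\frac1N\sum_iX_i$. Given $g$ and $\xi$, its mean over the pairs is $K$. The variance over $g$ is a convex functional, so the average of $\mathbb D_g[\bar X]$ over the random pairs is at least $S$.

Except with probability at most $2N^2\eta$, the pairs form an $s$-separated workload with all lengths in $[\sqrt u,1]$. Fix such a workload with $\mathbb D_g[\bar X]\ge S-2N^2\eta$.

By (1) and the convexity of $x^\ell$ on $[0,1]$, we have $\operatorname{Cov}(Y_i,Y_j)\ge\ell\,n_{ij}^{\ell-1}\operatorname{Cov}(X_i,X_j)$ for all $i,j$. Summing,
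$$\mathbb D[R]\ge\ell\;\mathbb D_g\Big[\frac1N\sum_i\omega_iX_i\Big],\qquad\omega_i=(1-\mathbb EX_i)^{\ell-1}.$$
By Lemma 1, every $\mathbb EX_i$ lies between $p_1$ and $(1+O(\epsilon L))p_1$. The weights $\omega_i$ are therefore $\Omega(1)$ and differ from one another by $O(\epsilon L)$. They are equal if the lengths are equal. So the weighted average is $\omega_1\bar X$ plus an error that is pointwise $O(\epsilon L)$, and zero for equal lengths. The triangle inequality for standard deviations completes the proof. $\square$
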